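# Capacity of Layered Neural Networks with Arbitrary Sigmoids: What One, Two, and Three Hidden Layers Can Learn Exactly

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A layered network with $P$ parameters and $q$ outputs is expected to learn at most $P/q$ arbitrary real input-output pairs. We examine this rule for networks with linear output neurons, assuming only that the sigmoid is continuous, bounded, and nondecreasing.

With one hidden layer, the rule holds for every sigmoid. With two hidden layers it fails: for a suitable sigmoid, three hidden neurons learn every finite set of pairs with distinct inputs and scalar outputs. With three hidden layers and a suitable absolutely continuous sigmoid, one architecture of $O(d^2)$ neurons computes every Hölder function on $[0,1]^d$ with zero error. For $d\ge2$ the third layer is necessary, since no sigmoid allows a fixed architecture with two hidden layers to compute even all polynomials.

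The sigmoids in these positive results are specially constructed and cannot be Hölder continuous. For sigmoids with Hölder exponent $\alpha<1$, we give a corrected capacity bound and show that its exponential growth with depth is attained.

## 1. INTRODUCTION

The number of patterns that a layered network can learn has been studied by many authors (References 1 through 5). Martin (Reference 1) compared the number of equations that the weights must satisfy with the number of unknowns. He showed, for every continuous sigmoid, that solvability is unstable once there are more than $P/q$ patterns. This leaves open whether solutions exist. The upper bounds of References 4 and 5 do exclude solutions for almost all outputs, but they assume a continuously differentiable activation in order to rule out space-filling maps.

A related question is whether a finite network can learn a whole function exactly. Kolmogorov's superposition theorem (Reference 6) was read in this way by Hecht-Nielsen (Reference 7). Girosi and Poggio (Reference 8) objected that its functions are not smooth, and that its outer functions change with the target instead of being specified by weights. Maiorov and Pinkus (Reference 9) found one sigmoid for which a fixed network with two hidden layers *approximates* every continuous function on a cube. Later work reduced the size or simplified the activation (References 10 through 12). These are all theorems about arbitrarily small error, not zero error.

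In this paper we answer both questions for the class of all sigmoids. The bound $P/q$ always holds with one hidden layer. The capacity can be infinite with two. Exact computation of all smooth functions of $d\ge2$ variables, with a fixed architecture and a fixed sigmoid, is possible with three hidden layers and impossible with two. We also show that the outer functions in Kolmogorov's theorem cannot in general have bounded variation when the target has smoothness less than $d$, whatever the inner functions may be. This complements the theorem of Vitushkin and Henkin (Reference 13), which excludes fixed continuously differentiable inner functions.

Section 2 fixes the notation. Section 3 gives the upper bounds on the capacity, and Section 4 gives networks that exceed $P/q$. Section 5 treats the exact computation of functions. Section 6 contains the conclusions and some open problems. Three technical proofs are placed in the Appendix. The symbol //// ends a proof, a remark, or an example.

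## 2. LAYERED NEURAL NETWORKS AND THEIR SIGMOIDS

**Definition 2.1** - A *squashing function* is a nondecreasing function $S:\mathbb R\to[-1,1]$. A *sigmoid* is a continuous squashing function. These functions act on vectors coordinatewise.

A network with *architecture* $(d,n_1,\dots,n_H,q)$ has $d$ inputs, $H\ge1$ hidden layers, and $q$ outputs. Its transfer function $T_\theta$ is given by

$$z_0=x,\qquad z_l=S(W_lz_{l-1}+b_l)\quad(1\le l\le H),\qquad T_\theta(x)=W_{H+1}z_H+b_{H+1}.\tag{2.1}$$

Put $n_0=d$ and $n_{H+1}=q$. Layer $l$ has $P_l=n_l(n_{l-1}+1)$ weights and shifts. Together they form a vector $\theta\in\mathbb R^P$, where $P=\sum_lP_l$. For inputs $X=(x_1,\dots,x_k)$ and desired outputs $Y\in\mathbb R^{kq}$, the *equations of learning* are

$$F_X(\theta):=(T_\theta(x_1),\dots,T_\theta(x_k))=Y.\tag{2.2}$$

**Definition 2.2** - The *capacity* is the supremum of those $k$ for which Equation 2.2 is solvable for all distinct inputs and all $Y$. The network *computes* a function $f$ if $T_\theta=f$ on $[0,1]^d$ for some $\theta$.

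A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at zero. A function $f$ is *$\omega$-continuous* if $|f(x)-f(y)|\le C\omega(|x-y|)$ for some $C$. We call $\omega$ *weak* if $\delta^\alpha/\omega(\delta)\to0$ as $\delta\to0$ for every $\alpha>0$. An example is a modulus equal to $1/\log(1/\delta)$ for small $\delta$. On a compact set, every Hölder function is $\omega$-continuous for every weak $\omega$.

**Definition 2.3** - A function $g$ on an interval is a *piece* of $S$ if $g(u)=AS(Bu+C)+D$ on that interval, for some constants $A,B,C,D$.

Suppose each hidden neuron of a network applies its own piece of $S$, always to arguments in the domain of that piece. Absorbing the constants into the adjacent weights and shifts gives a network of the form of Equation 2.1 with the same architecture. The device of storing countably many pieces in one sigmoid comes from Reference 9.

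**Lemma 2.1** - Let $g_1,g_2,\dots$ be continuous, strictly increasing functions on nondegenerate compact intervals, and let $a<b$. There is a strictly increasing sigmoid $S$ that equals $\tanh$ outside $(a,b)$ and has every $g_i$ as a piece. If all the $g_i$ are absolutely continuous, or all are $\omega$-continuous, then $S$ can be given the same property.

**Proof** - Choose $a=a_1<a_2<\cdots$ with limit $c<b$. Rescale $g_i$ by increasing affine maps so that it carries $[a_i,a_{i+1}]$ onto $[0,1]$. Extend it by 0 on the left and 1 on the right, and call the result $\gamma_i$. Define $\gamma_0$ in the same way from the identity function and the interval $[c,b]$. On $[a,b]$ let

$$S=\tanh a+\sum_{i\ge0}\varepsilon_i\gamma_i,\qquad \varepsilon_i>0,\qquad \sum_{i\ge0}\varepsilon_i=\tanh b-\tanh a.$$

Only one term varies on $[a_i,a_{i+1}]$, so $g_i$ is a piece of $S$. A series of absolutely continuous functions with summable variations is absolutely continuous. If $\gamma_i$ is $\omega$-continuous with constant $C_i$, choose the $\varepsilon_i$ so that $\sum\varepsilon_iC_i<\infty$. ////

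## 3. UPPER BOUNDS ON THE CAPACITY

All our negative results rest on one count, in which monotonicity takes the place of smoothness. Diameters are measured in the maximum norm.

**Lemma 3.1** - Let $Z\subset\mathbb R^N$ be a linear subspace of dimension at most $D$, and let $r$ be a positive integer.

(a) For each squashing function $S$, the set $S(Z)$ is covered by $(4Nr+1)^D$ sets of diameter at most $1/r$.

(b) The union of the sets $S(Z)$, over all squashing functions $S$, is covered by $(4Nr+1)^{D+2r}$ such sets.

**Proof** - A family of $m$ affine functions on $\mathbb R^D$ has at most $(2m+1)^D$ sign vectors, zero signs included. Indeed, the largest possible number satisfies $s(m,D)\le s(m-1,D)+2s(m-1,D-1)$, with $s(0,D)=s(m,0)=1$.

It suffices to count the vectors $(\lfloor rS(z_i)\rfloor)_{i\le N}$ with $z\in Z$. For each of the $2r$ integers $l$ with $-r<l\le r$, the set $\{u:S(u)\ge l/r\}$ is empty, is all of $\mathbb R$, or is a half-line with an endpoint $\tau_l$. The signs of the at most $2Nr$ functions $z_i-\tau_l$ therefore determine the vector. This gives (a).

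For (b), given $S$ and $z$, choose real numbers $\tau_l$ such that $S(z_i)\ge l/r$ exactly when $z_i\ge\tau_l$. Then count the sign vectors of the functions $z_i-\tau_l$ on $Z\times\mathbb R^{2r}$. ////

**Theorem 3.1** - Let $X$ be any list of $k$ inputs.

(a) If $H=1$ and $S$ is any squashing function, then $F_X(\mathbb R^P)$ has Hausdorff dimension at most $D=P$.

(b) If $S$ is a sigmoid with Hölder exponent $\alpha\in(0,1]$, then $F_X(\mathbb R^P)$ has Hausdorff dimension at most

$$D=P_{H+1}+P_H+\frac{P_{H-1}}{\alpha}+\dots+\frac{P_1}{\alpha^{H-1}}.\tag{3.1}$$

In either case, if $kq>D$, then Equation 2.2 has no solution for almost every $Y$. In particular, the capacity is at most $D/q$.

**Proof** - By taking a countable union, we may assume that $\theta$ ranges over a bounded set. Let $A_l\subset\mathbb R^{kn_l}$ be the set of possible outputs of layer $l$ on $X$. Put $D_1=P_1$ and $D_l=D_{l-1}/\alpha+P_l$. We claim that, for $l\le H$, the set $A_l$ is covered by $O(\varepsilon^{-D_l})$ sets of diameter $\varepsilon$.

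When the outputs of layer $l-1$ are fixed, the arguments of $S$ in layer $l$ lie in a linear subspace of dimension at most $P_l$. By Lemma 3.1(a), the resulting outputs are covered by $O(\varepsilon^{-P_l})$ sets of diameter $\varepsilon$. This proves the claim for $l=1$, with no continuity assumption.

For $l>1$, choose an $\varepsilon^{1/\alpha}$-net of $A_{l-1}$ with $O(\varepsilon^{-D_{l-1}/\alpha})$ points. Replacing the outputs of layer $l-1$ by the nearest net point changes the outputs of layer $l$ by $O(\varepsilon)$. Applying the preceding count at each net point proves the claim.

Finally, $F_X$ is a Lipschitz function of a point of $A_H$ and of $P_{H+1}$ bounded parameters. Its image is therefore covered by $O(\varepsilon^{-D_H-P_{H+1}})$ sets of diameter $\varepsilon$. ////

## 4. NETWORKS OF INFINITE CAPACITY

Theorem 3.1 recovers the bound $P/q$ when $H=1$ or $\alpha=1$. We now show how far the bound can fail otherwise. For $0<\lambda<1/2$, consider the Cantor set

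$$C_\lambda=\Big\{\sum_{i\ge1}e_i\lambda^i:e_i\in\{0,1\}\Big\}.$$

The next proposition says that one shift can steer $k$ inputs independently to any points of a sufficiently thin Cantor set. Its proof is in the spirit of the Lebesgue-Schoenberg curve (Reference 14). The added difficulty is that one function must serve for all inputs.

**Proposition 4.1** - Let $k\ge1$ and $0<\lambda\le2^{-k-2}$. There is a Lipschitz function $\psi:\mathbb R\to\mathbb R$ with the following property. For any distinct $u_1,\dots,u_k\in[0,1/2]$, there is an integer $p\ge0$ such that the curve

$$t\mapsto(\psi(u_1+t),\dots,\psi(u_k+t)),\qquad0\le t\le1,$$

passes through every point of $(\lambda^pC_\lambda)^k$.

**Proof** - See Appendix.

**Theorem 4.1** -

(a) For every weak modulus $\omega$, there is a strictly increasing, $\omega$-continuous sigmoid for which the architecture $(d,2,1,1)$ has infinite capacity for every $d$.

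(b) For every $\alpha\in(0,1)$, there is a strictly increasing sigmoid with Hölder exponent $\alpha$ such that, for all $d$ and all $H\ge2$, the architecture $(d,2,1,\dots,1)$ with $H$ hidden layers satisfies

$$\lfloor\alpha^{1-H}\rfloor-2\ \le\ \text{capacity}\ \le\ 2+\frac{4\alpha^{1-H}}{1-\alpha}.$$

**Proof** - For $\lambda<\mu\le1/2$, define $\kappa_{\lambda,\mu}$ on $C_\lambda$ by $\sum e_i\lambda^i\mapsto\sum e_i\mu^i$, and extend it affinely across the gaps. Two points of $C_\lambda$ whose digits first differ at place $i$ are at least $\lambda^i(1-2\lambda)/(1-\lambda)$ apart, and their images are at most $2\mu^i$ apart. Hence $\kappa_{\lambda,\mu}$ has Hölder exponent $\log\mu/\log\lambda$. It is strictly increasing if $\mu<1/2$. If $\mu=1/2$, it is nondecreasing and constant on each gap.

Fix $k\ge1$, $H\ge2$, and $\alpha$ with $\alpha^{1-H}\ge k+2$. Put $\lambda_l=2^{-\alpha^{l-H}}$, so that

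$$\lambda_1\le2^{-k-2},\qquad\lambda_l=\lambda_{l-1}^{\alpha},\qquad\lambda_H=1/2.$$

Take $\psi$ from Proposition 4.1 with $\lambda=\lambda_1$, and let $\Lambda$ exceed its Lipschitz constant. Assign functions to the neurons as follows.

- The two neurons of layer 1 apply $\psi(u)+\Lambda u$ and $\Lambda u$ on $[0,2]$. The next layer receives their difference.
- For $1<l<H$, the neuron of layer $l$ applies $\kappa_{\lambda_{l-1},\lambda_l}$.
- The neuron of layer $H$ applies $G(u)=u+\kappa_{\lambda_{H-1},1/2}(u)$.

All these functions are strictly increasing with Hölder exponent $\alpha$. We claim that any sigmoid having them as pieces gives capacity at least $k$.

Given distinct inputs $x_i$, choose $w$ and $b$ so that the numbers $u_i=w\cdot x_i+b$ are distinct points of $[0,1/2]$. Feed $w\cdot x+b+t$ to the first layer. The intermediate layers preserve digits. By Proposition 4.1, we can choose $t$ so that layer $H$ takes any $k$ prescribed values in

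$$E=G(\lambda_{H-1}^pC_{\lambda_{H-1}}).$$

The function $G$ lengthens the convex hull of $\lambda_{H-1}^pC_{\lambda_{H-1}}$ by $2^{-p}$ and preserves the length of every gap. Thus $E$ has positive measure.

A classical argument of Steinhaus now applies. By Lebesgue's density theorem, there is an interval $J$ with $|J\setminus E|<|J|/k$. Let $y_1,\dots,y_k$ be the desired outputs. For small $a>0$, each set $J\setminus(E-ay_i)$ also has measure less than $|J|/k$. Hence some $c$ satisfies $c+ay_i\in E$ for all $i$. Prescribe these values in layer $H$, and let the output neuron apply $z\mapsto(z-c)/a$. This proves the claim.

For (a), take $H=2$ and $\alpha=1/(k+2)$ for $k=1,2,\dots$, and apply Lemma 2.1 to all the resulting functions. For the lower bound in (b), keep $\alpha$ fixed and do the same for all $H$ with $k=\lfloor\alpha^{1-H}\rfloor-2\ge1$. For the upper bound, place the inputs on a line, which reduces the problem to $d=1$. Then every $P_l$ is at most 4 and $P_{H+1}=2$, and Equation 3.1 applies. ////

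**Example 4.1** - Reference 1 also passes the inputs and outputs through $S$. Our sigmoid is a homeomorphism of $\mathbb R$ onto $(-1,1)$, so it keeps distinct inputs distinct and can be inverted at the output. The architecture $(1,2,1,1)$, which has ten parameters in that convention, therefore learns every finite set of pairs with distinct inputs and with outputs in $(-1,1)$. This is consistent with the instability theorem of Reference 1. For more than ten inputs, every such output vector is attained, and every one is an unstable value. ////

**Remark 4.1** - No network with fewer than three hidden neurons has infinite capacity. If it has one hidden layer, Theorem 3.1(a) applies. Otherwise it is a chain of single neurons, and its outputs are monotone along every line. ////

## 5. EXACT COMPUTATION OF FUNCTIONS

We now require the equations of learning to hold at every point of the cube. We use two classical results.

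**Fact 5.1** (Kolmogorov's theorem, in the form of Reference 15, Chapter 17) - For each $n\ge2$ there are numbers $\mu_1,\dots,\mu_n>0$ with sum at most 1, and continuous, strictly increasing functions $\varphi_1,\dots,\varphi_{2n+1}:[0,1]\to[0,1]$, such that every continuous $\Phi$ on $[0,1]^n$ has the form

$$\Phi(z)=\sum_{j=1}^{2n+1}g\Big(\sum_{p=1}^n\mu_p\varphi_j(z_p)\Big),\qquad g\in C[0,1].$$

As Kahane observed (Reference 16), the $\varphi_j$ may be taken Lipschitz. Rescale their sum to a homeomorphism $\sigma$ of $[0,1]$, apply the theorem to $\Phi(\sigma(z_1),\dots,\sigma(z_n))$, and replace $\varphi_j$ by $\varphi_j\circ\sigma^{-1}$.

**Fact 5.2** (Bary, Reference 17) - Every continuous function on a compact interval is a sum $G_1\circ h_1+G_2\circ h_2+G_3\circ h_3$, where the $G_i$ and $h_i$ are absolutely continuous functions on compact intervals.

That these facts can be combined is already noted in Reference 13. The functions so obtained depend on the target. We remove this dependence by treating the target as one more variable.

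**Theorem 5.1** - Let $\omega$ be a modulus. There is a strictly increasing, absolutely continuous sigmoid such that, for every $d\ge1$, the architecture

$$\big(d,\ \ d(2d+3),\ \ 6(2d+3),\ \ 6(2d+3),\ \ 1\big)$$

computes every $\omega$-continuous function on $[0,1]^d$. If $\omega$ is weak, this includes every Hölder function of every exponent.

**Proof** - Fix $d$, and let $K$ be the set of functions on the cube with $|f|\le1$ and $|f(x)-f(y)|\le\omega(|x-y|)$. Every $\omega$-continuous function is a multiple of a member of $K$, so it suffices to compute the members of $K$.

By the Arzelà-Ascoli theorem, $K$ is a compact metric space, and so it is a continuous image of the middle-thirds Cantor set. Extending this map affinely across the gaps gives a continuous curve $t\mapsto f_t$, $0\le t\le1$, in $C([0,1]^d)$ that passes through all of $K$.

Apply Fact 5.1, with Lipschitz $\varphi_j$, to the single continuous function $\Phi(x,t)=f_t(x)$. Then apply Fact 5.2 to its outer function. We obtain

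$$f_t(x)=\sum_{j=1}^{2d+3}\sum_{i=1}^3G_i(h_i(u_j)),\qquad u_j=\sum_{p=1}^d\mu_p\varphi_j(x_p)+\mu_{d+1}\varphi_j(t).\tag{5.1}$$

Write $G_i=G_i^+-G_i^-$ and $h_i=h_i^+-h_i^-$, with all four parts absolutely continuous and strictly increasing. Let the first hidden layer compute the $\varphi_j(x_p)$, the second the $h_i^\pm(u_j)$, and the third the $G_i^\pm(h_i^+(u_j)-h_i^-(u_j))$. These layers have the stated widths, and $t$ enters only through the shifts of the second layer.

Each $d$ requires finitely many functions, and none of them depends on $t$. Apply Lemma 2.1 to the functions for all $d$. ////

**Remark 5.1** - The restriction to one modulus cannot be avoided. For any continuous activation, the functions on $[0,1]^d$ computed by all finite networks form a countable union of compact sets. If $\omega_i$ is a bounded modulus for the $i$th set, then all these functions are $\omega$-continuous for $\omega=\sum2^{-i}\omega_i/\sup\omega_i$. Thus, whatever networks of unlimited size compute with a given continuous activation, the architecture of Theorem 5.1 computes with a suitable sigmoid. ////

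We next show that two hidden layers do not suffice. By Theorem 4.1, no fixed finite set of test points can prove this. Our test points will move with the weights of the first layer, while the restriction on the values at these points stays fixed. They are enlarged versions of the bricks used in ridge function interpolation (Reference 18).

Let $\Omega$ be the compact set of $n$-tuples $v=(v_1,\dots,v_n)$ of unit vectors in $\mathbb R^d$. For an integer $M\ge2$, define

$$\xi_a(v)=\sum_{i=1}^na_i(2M)^{-i}v_i,\qquad a\in\{0,\dots,M-1\}^n.$$

**Lemma 5.1** - For every $v\in\Omega$, these $M^n$ points have norm less than $1/2$ and are at least $(2M)^{-n}/2$ apart. Moreover, there is a subspace $Z\subset\mathbb R^{M^n}$ of dimension at most $nM^{n-1}$, depending only on $n$ and $M$, with the following property. If

$$u(x)=\sum_{i=1}^n\psi_i(w_i\cdot x)$$

with arbitrary functions $\psi_i$, and if $v_i\perp w_i$ for each $i$, then $(u(c+\rho\xi_a(v)))_a\in Z$ for all $c\in\mathbb R^d$ and $\rho>0$.

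**Proof** - The norm bound follows from $\sum_{i\ge1}(M-1)(2M)^{-i}<1/2$. The same inequality shows that if $a$ and $a'$ first differ at place $i$, then $|\xi_a-\xi_{a'}|\ge(2M)^{-i}/2$.

The $i$th term of $u(c+\rho\xi_a(v))$ does not depend on $a_i$. The vectors that do not depend on $a_i$ form a subspace of dimension $M^{n-1}$. Let $Z$ be the sum of these $n$ subspaces. ////

When $d\ge2$, vectors $v_i\perp w_i$ can always be chosen.

**Theorem 5.2** - Let $d\ge2$, let $S$ be any squashing function, and fix an architecture $(d,n,m,1)$. For all sufficiently large $r$, the polynomials that this network computes form a set of measure zero in the space $\Pi_r$ of polynomials of degree at most $r$.

**Proof** - Put $M=mn+m+nd+2$ and $k=M^n$, and let $r\ge k-1$. Let $E_v:\Pi_r\to\mathbb R^k$ be evaluation at the points $c+\xi_a(v)$, where $c$ is the center of the cube. These points are distinct, so $E_v$ is onto. Since $\Omega$ is compact, the $k$th singular value of $E_v$ has a positive lower bound.

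Fix $R$, and let

$$A=\Big\{b(1,\dots,1)+\sum_{j=1}^mc_jS(z_j):\ z_j\in Z,\ |b|\le R,\ |c_j|\le R\Big\}.$$

By Lemma 3.1(a), $A$ is covered by $O(\varepsilon^{-D})$ sets of diameter $\varepsilon$, where $D=mnM^{n-1}+m+1$.

Suppose that $f\in\Pi_r$ has norm at most $R$ and is computed with output weights and output shift bounded by $R$. By Lemma 5.1, $E_vf\in A$ for some $v\in\Omega$. Replace $v$ by the nearest point of an $\varepsilon$-net of $\Omega$ with $O(\varepsilon^{-nd})$ points. This changes $E_vf$ by $O(\varepsilon)$. Hence all such $f$ lie in a union of $O(\varepsilon^{-D-nd})$ sets of the form

$$\{f:\ \|f\|\le R,\ \|E_vf-y\|\le C\varepsilon\}.$$

Each of these sets has volume $O(\varepsilon^k)$, and

$$k-D-nd=M^{n-1}(M-mn)-m-1-nd\ge1.$$

The total volume therefore tends to zero with $\varepsilon$. Take the union over $R=1,2,\dots$. ////

For less smooth targets, two hidden layers fail even if the widths and the activations are chosen after the target. Let $\mathcal K_n$ be the set of functions on the cube of the form

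$$\sum_{j=1}^nS_j\Big(\sum_{i=1}^n\psi_{ij}(w_i\cdot x)\Big),\tag{5.2}$$

where the squashing functions $S_j$, the real functions $\psi_{ij}$, and the vectors $w_i$ are arbitrary.

A large multiple of a term can be written by repeating it, and a decreasing outer function becomes increasing when the sign of its argument is changed. Hence every scalar-output network with two hidden layers lies in some $\mathcal K_n$, where $n$ depends only on the widths and on a bound for the output weights and shift. Every finite sum of Kolmogorov's type whose outer functions have bounded variation also lies in some $\mathcal K_n$.

For $s=r+\beta$, with $r\ge0$ an integer and $0<\beta\le1$, let $C^s$ be the Banach space of functions on the cube whose derivatives of order $r$ have Hölder exponent $\beta$.

**Theorem 5.3** - Let $d\ge2$ and $0<s<d$. The functions in $C^s$ that lie in the uniform closure of some $\mathcal K_n$ form a set of first category in $C^s$.

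In particular, some function with $d-1$ continuous derivatives is computed by the network of Theorem 5.1, but by no network with two hidden layers, of any size and with any sigmoids. The theorem also shows that the output parameters in the approximation theorem of Reference 9 cannot in general stay bounded, whichever sigmoid is used.

The exponent $d$ in Theorem 5.3 cannot be increased.

**Proposition 5.1** - Let $s>d\ge2$. There are finitely many functions $\psi_{pj}$ of bounded variation on $[0,1]$ such that every $f\in C^s$ has the form

$$f(x)=\sum_jg_j\Big(\sum_{p=1}^d\psi_{pj}(x_p)\Big),$$

where the $g_j$ have bounded variation on $\mathbb R$ and depend on $f$. The $\psi_{pj}$ and $g_j$ may be discontinuous.

Theorem 5.3 and Proposition 5.1 are proved in the Appendix.

## 6. SUMMARY AND CONCLUSIONS

The count of degrees of freedom bounds the capacity for every sigmoid when there is one hidden layer, and for every depth when the sigmoid is Lipschitz. For a Hölder exponent $\alpha<1$, Equation 3.1 takes its place, and the capacity of a narrow network can grow like $\alpha^{-H}$. Without a Hölder condition, three hidden neurons can have infinite capacity.

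For $d\ge2$, three is the least number of hidden layers at which a fixed architecture with a fixed sigmoid can compute all smooth functions exactly. The dependence of Kolmogorov's outer functions on the target can thus be removed within the class of sigmoid networks, at the cost of one more layer.

These constructions need exact real weights and are not proposed as practical designs. By Lemma 2.1, their sigmoids can be chosen to agree with $\tanh$ outside an arbitrarily short interval. Consequently, no measurement of a sigmoid to finite accuracy can rule out infinite capacity at two hidden layers.

Three problems are left open. Can a fixed network with two hidden layers compute all smooth functions when $d=1$? What happens in Theorem 5.3 at $s=d$? Can the functions in Proposition 5.1 be made continuous?

## Appendix

## PROOF OF PROPOSITIONS 4.1 AND 5.1 AND THEOREM 5.3

**Proof of Proposition 4.1** - We divide the digits into blocks of increasing length. Put

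$$p_n=\frac{n(n-1)}2,\qquad N_n=2^{(k+1)p_{n+1}},\qquad M_n=\Big\lfloor\frac{2^{(k+1)n}}{6k}\Big\rfloor.$$

Let $V_n\subset[0,\lambda^{p_n}]$ be the set of the $2^n$ numbers $\sum_{i=1}^ne_i\lambda^{p_n+i}$ with $e_i\in\{0,1\}$.

*Step 1.* For every $n$ at least some $n_0\ge2$, there is a function $a_n:\mathbb Z/N_n\mathbb Z\to V_n$ with the following property. For each nonempty set $J$ of at most $k$ residues and each map $v:J\to V_n$, some integer $m$ with $0\le m<M_n$ satisfies

$$a_n(j+m)=v(j)\qquad\text{for all }j\in J.\tag{A.1}$$

To see this, choose the values of $a_n$ independently and uniformly. A translate of $J$ meets at most $k^2$ translates, including itself. Since $M_n\le N_n$, at least $M_n/k^2$ of the translates $J+m$ can be chosen pairwise disjoint. For large $n$, a given pair $(J,v)$ therefore fails with probability at most

$$\exp(-2^{-kn}M_n/k^2)\le\exp(-2^n/(12k^3)).$$

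There are at most $(2^nN_n)^k=\exp(O(n^2))$ pairs, so a suitable $a_n$ exists for all large $n$.

*Step 2.* Let $\psi_n$ be the continuous function of period 1 that equals $a_n(j)$ on the plateau

$$\Big[\frac j{N_n},\ \frac{j+1-1/(2k)}{N_n}\Big]$$

and is affine on each open ramp between consecutive plateaus. Its Lipschitz constant is at most

$$2kN_n\lambda^{p_n}\le2k\cdot2^{(k+1)n-p_n}.$$

These constants are summable, as are the bounds $0\le\psi_n\le\lambda^{p_n}$. Hence $\psi=\sum_{n\ge n_0}\psi_n$ is Lipschitz.

*Step 3.* Given the $u_i$, choose $n_1\ge n_0$ so that $1/N_{n_1}$ is smaller than all their mutual distances, and put $p=p_{n_1}$. Any $c_1,\dots,c_k\in\lambda^pC_\lambda$ can be written as

$$c_i=\sum_{n\ge n_0}v_{n,i},\qquad v_{n,i}\in V_n,\qquad v_{n,i}=0\ \text{ for }n<n_1.$$

We construct nested closed intervals $I_n$, of length $1/(6kN_n)$, on which $\psi_n(u_i+t)=v_{n,i}$ for all $i$. Begin with $I_{n_0-1}=[0,1/(6kN_{n_0-1})]$.

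The interval $I_{n-1}$ has length at least $M_n/N_n$. From its initial subinterval of length $1/N_n$, remove those $t$ for which some $u_i+t$ lies on a ramp of $\psi_n$. This removes at most $2k$ intervals, of total length at most $1/(2N_n)$. What remains contains a closed interval $I$ of length $1/(6kN_n)$.

For $t\in I$, each $u_i+t$ stays on a single plateau, with index $j_i$. If $n\ge n_1$, the $j_i$ are distinct modulo $N_n$. If $n<n_1$, all the desired values are zero. In both cases $v(j_i)=v_{n,i}$ is well defined. Choose $m$ as in Equation A.1, and put $I_n=I+m/N_n\subset I_{n-1}$.

The common point $t$ of the intervals $I_n$ satisfies $\psi(u_i+t)=c_i$ for all $i$. ////

**Proof of Theorem 5.3** - We first show that, for each $n$, there are functions of arbitrarily small $C^s$ norm outside the uniform closure of $\mathcal K_n$. We compare random signs with a count of sign vectors, a method used for ridge functions in Reference 19.

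Fix $\sigma$ with $s<\sigma<d$. For small $\delta>0$, put

$$\varepsilon=\delta^\sigma,\qquad M=\lceil\log^2(1/\delta)\rceil,\qquad\rho=4d\delta(2M)^n,\qquad r=\lceil4n/\varepsilon\rceil.$$

Place $T=\lfloor1/(2\rho)\rfloor^d$ nonoverlapping cubes of side $2\rho$ in the unit cube. For $v\in\Omega$, let $x_1(v),\dots,x_k(v)$ be the points $c+\rho\xi_a(v)$, where $c$ runs over the centers of these cubes. Thus $k=TM^n$. By Lemma 5.1, the points are at least $2\delta$ apart in the maximum norm. Moreover,

$$k=\delta^{-d+o(1)},\qquad r=O(\delta^{-\sigma}).\tag{A.2}$$

Let $f$ have the form of Formula 5.2, and choose $v_i\perp w_i$. By Lemma 5.1, the values of each inner sum at the points $x_i(v)$ form a vector in the fixed space $Z\times\dots\times Z$, with $T$ factors. This space has dimension at most $nk/M$. Apply Lemma 3.1(b) to each of the $n$ terms. We obtain a finite set $A\subset\mathbb R^k$, independent of $f$ and $v$, such that $(f(x_i(v)))_i$ is within $n/r\le\varepsilon/4$ of a point of $A$. By Equations A.2 and the choice of $M$,

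$$\log|A|\le n\Big(\frac{nk}M+2r\Big)\log(4kr+1)=o(k).\tag{A.3}$$

Let $\chi$ be a smooth function supported in $(-1,1)^d$ and equal to 1 on $[-1/2,1/2]^d$. With independent uniform signs $e_z=\pm1$, put

$$B(x)=\sum_{z\in\mathbb Z^d}e_z\,\chi(x/\delta-z).$$

For every choice of signs, $B$ has Lipschitz constant $O(1/\delta)$ and $C^s$ norm $O(\delta^{-s})$. At each point $x$, some sign has coefficient 1. Conditioning on the other signs shows that, for any real $y$, the event $|B(x)-y|<1$ has probability at most $1/2$. For fixed $v$, the values $B(x_i(v))$ involve disjoint sets of signs and so are independent.

Choose a net in $\Omega$ with $O(\delta^{-nd})$ points, fine enough that moving $v$ to the nearest net point changes each $B(x_i(v))$ by at most $1/4$. If $\varepsilon B$ is uniformly within $\varepsilon/4$ of some $f\in\mathcal K_n$, then some net point $v$ and some $y\in A$ satisfy

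$$|B(x_i(v))-y_i/\varepsilon|\le3/4\qquad\text{for all }i.$$

This has probability at most $O(\delta^{-nd})\,|A|\,2^{-k}$, which tends to zero by Equations A.2 and Inequality A.3. For small $\delta$, some choice of signs therefore places $\varepsilon B$ outside the uniform closure of $\mathcal K_n$. Its $C^s$ norm is $O(\delta^{\sigma-s})$, which tends to zero.

Now let $L_n$ be the intersection of $C^s$ with the uniform closure of $\mathcal K_n$. This set is closed in $C^s$, and $L_n-L_n\subset L_{2n}$. If $L_n$ had an interior point, then $L_{2n}$ would contain a neighborhood of zero, contrary to what was just proved. Hence every $L_n$ is nowhere dense. ////

**Proof of Proposition 5.1** - Interleaving the binary digits of the coordinates transfers regularity of order at most one to the outer function (Reference 20). To use higher smoothness, we interleave the digits in several different orders.

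Write $s=r+\beta$ as before, and write $x_p=\sum_{i\ge1}e_{p,i}2^{-i}$. Use terminating expansions for dyadic points other than 1. Let $x^{(n)}$ be $x$ truncated after $n$ places. Let $Q_n$ be the Taylor polynomial of $f$ of degree $r$ at $x^{(n)}$, and put $Q_{-1}=0$. Taylor's theorem gives

$$f(x)=\sum_{n\ge0}(Q_n-Q_{n-1})(x)=\sum_{n\ge0}\sum_{|\gamma|\le r}c_{n,\gamma}(x^{(n)})\,(x-x^{(n)})^\gamma,$$

where $|c_{n,\gamma}|\le C2^{-n(s-|\gamma|)}$.

Expand each monomial in digits. Every resulting term depends only on the first $n$ places and on $|\gamma|\le r$ later places $i_1,\dots,i_{|\gamma|}>n$. Call $h=\max(sn,i_1,\dots,i_{|\gamma|})$ the *level* of the term. The term is bounded by

$$C\,2^{-n(s-|\gamma|)-i_1-\dots-i_{|\gamma|}}\le C\,2^{-h}.$$

There are $O((1+h)^{r+1})$ terms of level at most $h$, so the expansion converges absolutely.

Since $s>d$, we can choose an integer $R>r$ with

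$$\eta:=d\Big(\frac rR+\frac1s\Big)<1.$$

Assign each term to a set $I$ of $r$ residues modulo $R$ that contains the residues of its later places. There are finitely many such sets. Fix one of them.

Give the digit $e_{p,i}$ the *rank* $i$ if $i\bmod R\in I$, and the rank $si$ otherwise. List all digits in order of nondecreasing rank, and let $\nu(p,i)$ be the position of $e_{p,i}$ in the list. Put

$$\psi_{pI}(x_p)=\sum_{i\ge1}e_{p,i}\,4^{-s\nu(p,i)},\qquad u_I(x)=\sum_{p=1}^d\psi_{pI}(x_p).$$

Every digit $e_{p,i'}$ with $i'<i/s$ precedes $e_{p,i}$, so $\nu(p,i)\ge i/s$. As a function of $x_p$, the digit $e_{p,i}$ has variation at most $2^i$. Hence $\psi_{pI}$ has variation at most $\sum2^i4^{-i}<\infty$.

A term of level $h$ assigned to $I$ depends only on digits of rank at most $h$. These form an initial segment of the list, of length at most $\eta h+dr$. Since $4^s>2$, different values of this segment place $u_I$ in disjoint intervals. The term is therefore a step function of $u_I$, supported on at most $2^{\eta h+dr}$ intervals, with variation $O(2^{-(1-\eta)h})$.

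These variations are summable over all terms. Let $g_I$ be the sum of the step functions assigned to $I$. Then $g_I$ has bounded variation, and $f=\sum_Ig_I(u_I)$. ////

## REFERENCES

1. J. M. Martin. *Equations of Learning and Capacity of Layered Neural Networks.* China Lake, Calif., Naval Weapons Center, 1989. NWC TP 7013.

2. E. B. Baum. "On the Capabilities of Multilayer Perceptrons," *J. Complexity*, Vol. 4 (1988), pp. 193-215.

3. E. D. Sontag. "Feedforward Nets for Interpolation and Classification," *J. Comput. System Sci.*, Vol. 45 (1992), pp. 20-48.

4. L. Madden and C. Thrampoulidis. "Memory Capacity of Two Layer Neural Networks with Smooth Activations," arXiv:2308.02001.

5. L. Madden. "Interpolation with Deep Neural Networks with Non-Polynomial Activations: Necessary and Sufficient Numbers of Neurons," arXiv:2405.13738.

6. A. N. Kolmogorov. "On the Representation of Continuous Functions of Many Variables by Superposition of Continuous Functions of One Variable and Addition," *Dokl. Akad. Nauk SSSR*, Vol. 114 (1957), pp. 953-56.

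7. R. Hecht-Nielsen. "Kolmogorov's Mapping Neural Network Existence Theorem," *Proceedings of the IEEE First International Conference on Neural Networks*, Vol. III. San Diego, Calif., 1987.

8. F. Girosi and T. Poggio. "Representation Properties of Networks: Kolmogorov's Theorem Is Irrelevant," *Neural Comput.*, Vol. 1 (1989), pp. 465-69.

9. V. Maiorov and A. Pinkus. "Lower Bounds for Approximation by MLP Neural Networks," *Neurocomputing*, Vol. 25 (1999), pp. 81-91.

10. N. J. Guliyev and V. E. Ismailov. "Approximation Capability of Two Hidden Layer Feedforward Neural Networks with Fixed Weights," *Neurocomputing*, Vol. 316 (2018), pp. 262-69.

11. D. Yarotsky. "Elementary Superexpressive Activations," *Proceedings of the 38th International Conference on Machine Learning*, 2021.

12. Z. Shen, H. Yang, and S. Zhang. "Deep Network Approximation: Achieving Arbitrary Accuracy with Fixed Number of Neurons," arXiv:2107.02397.

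13. A. G. Vitushkin and G. M. Henkin. "Linear Superpositions of Functions," *Russian Math. Surveys*, Vol. 22, No. 1 (1967), pp. 77-125.

14. I. J. Schoenberg. "On the Peano Curve of Lebesgue," *Bull. Amer. Math. Soc.*, Vol. 44 (1938), p. 519.

15. G. G. Lorentz, M. v. Golitschek, and Y. Makovoz. *Constructive Approximation: Advanced Problems.* Berlin, Springer, 1996.

16. J.-P. Kahane. "Sur le théorème de superposition de Kolmogorov," *J. Approx. Theory*, Vol. 13 (1975), pp. 229-34.

17. N. Bary. "Mémoire sur la représentation finie des fonctions continues," *Math. Ann.*, Vol. 103 (1930), pp. 185-248 and 598-653.

18. D. Braess and A. Pinkus. "Interpolation by Ridge Functions," *J. Approx. Theory*, Vol. 73 (1993), pp. 218-36.

19. V. E. Maiorov. "On Best Approximation by Ridge Functions," *J. Approx. Theory*, Vol. 99 (1999), pp. 68-94.

20. J. Schmidt-Hieber. "The Kolmogorov-Arnold Representation Theorem Revisited," *Neural Networks*, Vol. 137 (2021), pp. 119-26.
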